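# The price of hereditary sharpness in mixed-integer formulations for the maximum of affine functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mixed-integer programming (MIP) formulation is hereditarily sharp if its relaxation projects onto the convex hull at every node of a branch-and-bound tree. We ask how many inequalities this property costs for the maximum of $d$ affine functions on a box in $\mathbb R^n$, among formulations with one binary variable per piece.

Without auxiliary continuous variables, for fixed $n$ and growing $d$, the worst-case size is $O(d)$ for sharp formulations, $d^{\,n^2/4\pm O(n)}$ for hereditarily sharp ones, and $d^{\,n^2/2\pm O(n)}$ for ideal ones. To leading order in the exponent, hereditary sharpness therefore costs the square root of idealness. With auxiliary variables and $d^\varepsilon\le n\le d$, for any fixed $\varepsilon>0$, both properties cost $\Theta(d^2)$ in the worst case, while sharpness costs $O(nd)$.

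We also show that the formulation of Anderson, Huchette, Ma, Tjandraatmadja and Vielma, which is stated to be hereditarily sharp, lacks this property for generic weights whenever $d\ge3$ and no piece is redundant.

**Keywords** Mixed-integer programming, Formulations, Hereditary sharpness, Neural networks

## 1 Introduction

To optimize over a trained neural network, one commonly writes a MIP formulation for each neuron and runs branch-and-bound. ReLU, max pooling and maxout units all have the form

$$f(x)=\max_{k\in[d]}f^k(x),\qquad f^k(x)=w^k\cdot x+b^k,\qquad x\in D\subseteq\mathbb R^n .$$

We call such a function a *neuron* with $d$ pieces.

For $d=2$ and a box $D$, Anderson et al. [4] give an explicit ideal formulation. For larger $d$ they aim instead for hereditary sharpness, and propose a system of about $d^n$ inequalities that can be separated in $O(dn)$ time. The appeal of this compromise is that a hereditarily sharp formulation is as tight as an ideal one in the variables $(x,y)$, at every node of the tree. It raises a question that, to our knowledge, has not been studied:

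> How much cheaper is hereditary sharpness than idealness?

### 1.1 MIP formulation preliminaries

Let $D_{|k}=\{x\in D: f^k(x)=f(x)\}$. For $k\in[d]$ and nonempty $J\subseteq[d]$, put

$$F_k=\{(x,f^k(x)):x\in D_{|k}\},\qquad C_J=\operatorname{Conv}\Big(\bigcup_{k\in J}F_k\Big).$$

**Definition 1.** A *formulation* is a polyhedron $Q$ in variables $(x,y,v,z)$, with $z$ restricted to the unit simplex $\Delta^d$, such that $\operatorname{Proj}_{x,y}(Q\cap\{z=\mathbf e^k\})=F_k$ for every $k$. It is *non-extended* if there are no auxiliary variables $v$. Its *size* is its number of inequalities; equations are free. Write $Q_J=Q\cap\{z_k=0\ \forall k\notin J\}$. The formulation is

- *sharp* if $\operatorname{Proj}_{x,y}(Q)=C_{[d]}$;
- *hereditarily sharp* if $\operatorname{Proj}_{x,y}(Q_J)=C_J$ for every nonempty $J$;
- *ideal* if it has extreme points and all of them have integral $z$.

Any feasible fixing of binary variables produces some $Q_J$, whose integer points project onto $\bigcup_{k\in J}F_k$. The second item thus says that sharpness survives all fixings, as in [4, Definition 1]. The inclusion $\operatorname{Proj}_{x,y}(Q_J)\supseteq C_J$ always holds, by convexity.

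Ideal formulations are hereditarily sharp, because $Q_J$ is a face of $Q$ and recession directions vanish on $(x,y,z)$. The only non-extended ideal formulation is the *Cayley embedding* $\operatorname{Conv}(\bigcup_kF_k\times\{\mathbf e^k\})$.

### 1.2 Our contributions

The table shows the worst case, over neurons on boxes, of the smallest size of a formulation in the sense of Definition 1.

| | Non-extended; $n$ fixed, $d\to\infty$ | Extended; $d^\varepsilon\le n\le d$ |
|---|---|---|
| Sharp | $O(d)$ | $O(nd)$, by [4] |
| Hereditarily sharp | $d^{\,n^2/4\pm O(n)}$ | $\Theta(d^2)$ |
| Ideal | $d^{\,n^2/2\pm O(n)}$ | $\Theta(d^2)$ |

1. **The existing formulation is not hereditarily sharp.** [Theorem 1] For $d\ge3$ and generic weights, fixing a single variable to zero destroys the sharpness of the formulation in [4]. We determine exactly which variables do so. The validity and sharpness of that formulation, and its idealness for $d=2$, are unaffected.
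2. **The price in the original space.** [Theorems 2 and 3] We construct a hereditarily sharp non-extended formulation. We show that the leading term of its size exponent is optimal, and is half that of the ideal formulation.
3. **The price in separation.** [Proposition 1] Testing membership in any hereditarily sharp non-extended formulation is at least as hard as deciding feasibility of a linear program over a box.
4. **The price with auxiliary variables.** [Theorem 4] In the range shown, no hereditarily sharp formulation beats the multiple choice formulation by more than a constant factor in the worst case.

The lower bounds use constructed neurons. They make no claim about typical trained weights.

### 1.3 Relevant prior work

Sharpness and hereditary sharpness come from the work of Jeroslow and Lowe [9, 10]. The multiple choice formulation goes back to [5, 10]. Vielma [15, 16] studies ideal non-extended formulations through the Cayley embedding, and proves size lower bounds for SOS2 constraints.

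The closest lower bound is that of Conforti, Di Summa and Faenza [6]. They construct two $\nu$-polytopes with $\nu^2$ facets whose Cayley embedding has $\nu^{\Omega(\nu)}$ facets, and they bound the size of an extension by counting its faces. Such a count loses a factor in the exponent for each variable projected out. With the variables $z$ present, it would yield only $d^{O(n)}$ from our construction. Lemma 3 avoids this loss.

Faces of Minkowski sums have been counted in terms of the edges or vertices of the summands [8, 1]. We use the edge count of [8] and the notion of relative general position from [7]. Our summands have few facets, and we obtain them from the large shadows of Amenta and Ziegler [3].

Section 6 uses the rectangle covering argument of Yannakakis [17]. Its matrix is built by the tensoring and sampling method of Alon and Szegedy [2], applied to a bound of Kaibel and Weltge [11]. Kwan, Sauermann and Zhao [12] earlier obtained matrices with small rank and nearly full nonnegative rank by other means.

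### 1.4 Starting assumptions and notation

The domain $D$ is a full-dimensional box, except in Theorem 1. As in [4], neurons are *irreducible*: each $f^k$ is the unique maximizer somewhere in $D$. Hence each $F_k$ has dimension $n$, and $C_J$ has dimension $n+1$ when $|J|\ge2$. We assume $d\ge 2$. The face of a polytope $P$ that maximizes $\alpha$ is denoted $P^\alpha$.

We use three published results.

- **Upper bound theorem** [14]. For fixed $\nu$, a $\nu$-polytope with at most $q$ facets, or with at most $q$ vertices, has $O(q^{\lfloor\nu/2\rfloor})$ faces.
- **Large shadows** [3]. For fixed $m$ and $q\to\infty$, some $2m$-polytope with at most $q$ facets projects linearly onto a polygon with $\Omega(q^m)$ edges.
- **Disjoint pairs** [11]. Consider a family of pairs $(A,B)$ of disjoint subsets of $[\mu]$. If $|A\cap B'|\ne1$ for all members $(A,B)$ and $(A',B')$, then the family has at most $2^\mu$ members.

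## 2 Motivating example: Branching on the sharp formulation

The formulation in [4, Section 3.2] is

$$R=\{(x,y,z)\in D\times\mathbb R\times\Delta^d:\ f(x)\le y\le\overline h(x,z)\},$$

where

$$\overline h(x,z)=\max\Big\{\sum_kz_kf^k(x^k):\ x=\sum_kz_kx^k,\ x^k\in D\ \ \forall k\Big\}.$$

### 2.1 Three pieces on an interval

**Example 1.** Take $D=[0,3]$ and $(f^1,f^2,f^3)=(1-x,\ 0,\ x-2)$, and fix $z_3=0$. The two remaining pieces lie over $[0,2]$. However, $z=(\frac14,\frac34,0)$, $x^1=0$ and $x^2=3$ show that $(x,y)=(\frac94,\frac14)$ is still feasible for the relaxation. This point lies on the piece that was just excluded.

To see the cause, let $f_J=\max_{k\in J}f^k$, and let $\hat f_J$ be its concave envelope on $D$. The maximum of $\overline h(x,z)$ over $z$ supported on $J$ is $\hat f_J(x)$. Therefore

$$\operatorname{Proj}_{x,y}(R_J)=\{(x,y):x\in D,\ f(x)\le y\le\hat f_J(x)\}.\tag{1}$$

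The upper bound in (1) is the right one for a different neuron, namely $f_J$ on all of $D$. It ignores the fact that branching has also removed part of the domain.

### 2.2 The failure is generic

**Theorem 1.** *Let $D$ be a full-dimensional polytope and let $d\ge3$. Outside a finite union of hyperplanes in the space of coefficients $(w^k,b^k)_{k\in[d]}$, every irreducible neuron has the following property. The formulation $R$ remains sharp after fixing $z_\ell=0$ if and only if $D_{|\ell}$ contains no vertex of $D$. In particular, $R$ is not hereditarily sharp.*

*Proof.* **Step 1: The exceptional hyperplanes.** For sets $V_1,\dots,V_d$ of vertices of $D$, possibly empty, let $L_k=\operatorname{span}\{(v,1):v\in V_k\}$. Whenever the sum of the $L_k$ is not direct, fix vectors $p^k\in L_k$, not all zero, with $\sum_kp^k=0$. Exclude the hyperplane

$$\sum_k(w^k,b^k)\cdot p^k=0.$$

Finitely many hyperplanes are excluded. The choice $V_k=V_{k'}=\{v\}$, with all other sets empty, shows that no two functions tie at a vertex of $D$.

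**Step 2: Edges of the envelope.** Let $J=[d]\setminus\{\ell\}$ and $K=\{(x,y):x\in D,\ f_J(x)\le y\le\hat f_J(x)\}$. Color each vertex $v$ of $D$ by the unique $k\in J$ with $f^k(v)=f_J(v)$.

The domain is covered by full-dimensional cells $\operatorname{Conv}(W)$. Here $W$ is the set of vertices at which some affine function $a\ge f_J$ equals $f_J$. The graph of $a$ over the cell is a face of $K$.

Fix a cell, and let $V_k\subseteq W$ be its color classes. At least two are nonempty. Otherwise $a=f^k$ for some $k$, so $f^k\ge f_J$ on $D$, contradicting irreducibility because $|J|\ge2$.

The sum of the corresponding spaces $L_k$ is direct. If it were not, then, since $a=f^k$ on $V_k$, the vectors from Step 1 would give $\sum_k(w^k,b^k)\cdot p^k=0$.

It follows that any two vertices $v,v'\in W$ of different colors span an edge of the cell. Indeed, by directness we may prescribe an affine function on each color class separately. On the classes of $v$ and $v'$, use nonnegative functions that vanish only at $v$ and $v'$. On the other classes, use the constant $1$. The result exposes the segment $[v,v']$.

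**Step 3: A new extreme point.** Suppose that $D_{|\ell}$ contains a vertex of $D$. Call a vertex $v$ *low* if $f_J(v)<f^\ell(v)$, and *high* otherwise. Both kinds exist, by irreducibility, so some edge of $D$ has a low end and a high end. Any cell containing the midpoint of this edge contains both ends.

The complete multipartite graph on the color classes of this cell is connected. Hence the cell has a low vertex $v$ and a high vertex $v'$ of different colors. By Step 2, the points $(v,f_J(v))$ and $(v',f_J(v'))$ span an edge of $K$.

This edge crosses the hyperplane $y=f^\ell(x)$ at a single point $(x^*,y^*)$ in its relative interior. That point is extreme in $K\cap\{y\ge f^\ell(x)\}$, which equals $\operatorname{Proj}_{x,y}(R_J)$ by (1).

Each $f^k$ with $k\in J$ is strictly below $f_J$ at $v$ or at $v'$, so $y^*>f^k(x^*)$. Thus $(x^*,y^*)$ lies in no $F_k$ with $k\in J$. Being extreme in a convex set that contains these pieces, it is not in $C_J$.

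**Step 4: The converse.** Suppose that $D_{|\ell}$ contains no vertex of $D$. At each vertex of $D_{|\ell}$, some constraint $f^\ell\ge f^k$ with $k\ne\ell$ must then be tight. So every vertex of $F_\ell$ lies in another piece, and $C_J=C_{[d]}$. By (1), $\operatorname{Proj}_{x,y}(R_J)\subseteq C_{[d]}$.

Finally, every vertex of $D$ lies in some $D_{|\ell}$, which gives the last assertion. ∎

## 3 A recipe for hereditarily sharp formulations

Let $\sigma_k(\alpha)=\max\{\alpha\cdot(x,y):(x,y)\in F_k\}$. For a finite set $\mathcal A\subseteq\mathbb R^{n+1}$, define

$$Q(\mathcal A)=\Big\{(x,y,z):\ z\in\Delta^d,\quad \alpha\cdot(x,y)\le\sum_k\sigma_k(\alpha)z_k\quad\forall\alpha\in\mathcal A\Big\}.$$

These inequalities are valid for the Cayley embedding; compare [4, Proposition 4] and [16]. The task is to choose $\mathcal A$. There are exponentially many nodes $J$, but it suffices to serve those with at most $n+1$ pieces.

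**Theorem 2.** *Fix $n$. Every neuron on a box in $\mathbb R^n$ has non-extended formulations that are*

1. *sharp, of size $O(d)$;*
2. *hereditarily sharp, of size $O(d^{\lfloor n^2/4\rfloor+n+1})$;*
3. *ideal, of size $O(d^{\,n(n+1)/2})$.*

*The implied constants depend only on $n$.*

*Proof.* (1) The set $C_{[d]}$ is described by $x\in D$ and $f(x)\le y\le\hat f_{[d]}(x)$. The concave envelope has at most $\binom{2^n}{n+1}$ affine pieces. Add $z\in\Delta^d$ and the big-$M$ constraints $y\le f^k(x)+\Lambda(1-z_k)$, with $\Lambda$ large.

(2) Let $\mathcal A$ consist of

- the normals of the inequalities defining $D$, and of $y\ge f^k(x)$ and $y\le f^k(x)$ for all $k$;
- the outer facet normals of $C_J$, for all $J$ with $2\le|J|\le n+1$.

The first group ensures that the slice of $Q(\mathcal A)$ at $z=\mathbf e^k$ is $F_k$.

Now let $|J|\ge2$, and let $\alpha$ be the outer normal of a facet of $C_J$. This facet contains $n+1$ affinely independent points of $\bigcup_{k\in J}F_k$. Choose $J'\subseteq J$ with $2\le|J'|\le n+1$ whose pieces contain them. The same hyperplane defines a facet of $C_{J'}$, so $\alpha\in\mathcal A$ up to scaling. On $Q(\mathcal A)_J$ we get

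$$\alpha\cdot(x,y)\le\sum_{k\in J}\sigma_k(\alpha)z_k\le\max_{k\in J}\sigma_k(\alpha),$$

which is the facet inequality. Hence $Q(\mathcal A)$ is hereditarily sharp.

Each $F_k$ has at most $d+2n$ facets, and so has $O(d^{\lfloor n/2\rfloor})$ vertices. For $|J|\le n+1$, the same bound holds for the vertices of $C_J$. Therefore $C_J$ has $O(d^{\lfloor n/2\rfloor\lfloor(n+1)/2\rfloor})=O(d^{\lfloor n^2/4\rfloor})$ facets. There are $O(d^{n+1})$ such sets $J$.

(3) Let $\mathcal A$ be the set of outer facet normals of the Minkowski sum $\sum_kF_k$. Every vector is a nonnegative combination of the members of $\mathcal A$ in one normal cone of the sum, and each $\sigma_k$ is linear on that cone. So the inequalities of $Q(\mathcal A)$ imply those for all $\alpha\in\mathbb R^{n+1}$. The fiber of $Q(\mathcal A)$ over $z$ is therefore $\sum_kz_kF_k$, and $Q(\mathcal A)$ is the Cayley embedding.

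Each facet of the sum is parallel to $n$ linearly independent edges of the pieces. For large $\Lambda$, these are edges of the $(n+1)$-polytope $\{(x,y):x\in D,\ f(x)\le y\le\Lambda\}$, which has $O(d^{\lfloor(n+1)/2\rfloor})$ edges. Hence $|\mathcal A|=O(d^{\,n\lfloor(n+1)/2\rfloor})$. ∎

## 4 Our general machinery: Placing polytopes inside a neuron

The pieces of a neuron fit together into a convex graph. Once we branch and pass to a face of the box, this imposes almost no restriction on them.

### 4.1 Two placement lemmas

**Lemma 1.** *Let $B\subseteq\mathbb R^\nu$ be a box, and let $P=\{u\in B:g_j(u)\le0\ \forall j\in[M]\}$ with $g_j$ affine. Let $\varphi_1,\dots,\varphi_N$ be affine and nonnegative on $P$, and put $G_k=\{u\in P:\varphi_k(u)=0\}$.*

*For all $n\ge\nu+2$ and $d\ge M+2N+1$, there is an irreducible neuron with $d$ pieces and inputs $x=(u,s)$, on a box in $\mathbb R^n$ on which $s\ge0$, such that*

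$$F_k\cap\{s=0\}=\{(u,s,y):u\in G_k,\ s=0,\ y=0\}\qquad\forall k\in[N].$$

*Every hereditarily sharp formulation $Q$ of this neuron satisfies*

$$\operatorname{Proj}_u\big(Q_{[N]}\cap\{s=0\}\big)=\operatorname{Conv}\Big(\bigcup_{k\in[N]}G_k\Big).\tag{2}$$

*Proof.* Let $\psi_1,\dots,\psi_d$ be the list

$$-\varphi_1,\dots,-\varphi_N,\quad-2\varphi_1,\dots,-2\varphi_N,\quad g_1,\dots,g_M,\quad0,\dots,0.$$

Suppose that $\psi_k=-\varphi_k$ is maximal at $u\in B$. Comparing it with $0$ and with $-2\varphi_k$ gives $\varphi_k(u)=0$. Comparing it with the $g_j$ then gives $u\in G_k$. Conversely, on $G_k$ we have $\psi_k=0$ and every function in the list is nonpositive.

Fix $u^0\in B$ and $\Lambda>2\max_k|\psi_k(u^0)|$. On the box $B\times[0,d]\times[0,1]^{n-\nu-1}$, define

$$f^k(u,s)=\psi_k(u)+\Lambda(2ks_1-k^2s_2).$$

At $u=u^0$ and $(s_1,s_2)=(k,1)$, we have $f^k-f^\ell=\psi_k(u^0)-\psi_\ell(u^0)+\Lambda(k-\ell)^2>0$ for every $\ell\ne k$. So the neuron is irreducible. At $s=0$ we have $f^k=\psi_k$, which gives the first assertion.

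Since $s\ge0$ on every piece, intersecting with $\{s=0\}$ commutes with taking the convex hull. This gives (2). ∎

**Lemma 2.** *Let $P_1,\dots,P_N\subseteq\mathbb R^\nu$, with $N\ge2$, be polytopes described by at most $q$ inequalities each. If $n\ge\nu+4$ and $d\ge Nq+3N+3$, then the conclusion of Lemma 1 holds with $G_k=P_k\times\{(k,k^2)\}$.*

*Proof.* Introduce $\tau\in\mathbb R^2$, and let $T=\operatorname{Conv}\{(k,k^2):k\in[N]\}$. At most $N+2$ inequalities describe $T$. The function $\varphi_k(\tau)=\tau_2-2k\tau_1+k^2$ equals $(k-\ell)^2$ at $(\ell,\ell^2)$. It is thus nonnegative on $T$ and vanishes there only at $(k,k^2)$.

Choose a box $B$ containing every $P_k\times T$. Define $P\subseteq B$ by $\tau\in T$ together with $g(u)\le\Lambda\varphi_k(\tau)$, for each $k$ and each inequality $g(u)\le0$ describing $P_k$. Take $\Lambda\ge0$ to bound all these functions $g$ on $B$. Then $P\cap\{\varphi_k=0\}=P_k\times\{(k,k^2)\}$, and Lemma 1 applies. ∎

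### 4.2 Separation

**Proposition 1.** *Given $A\in\mathbb R^{M\times\nu}$ and $b\in\mathbb R^M$, one can construct in $O(M\nu)$ arithmetic operations a neuron with $M+5$ pieces and $\nu+3$ inputs, and a point, with the following property. For every hereditarily sharp non-extended formulation $Q$ of the neuron, the point lies in $Q$ if and only if some $u\in[0,1]^\nu$ satisfies $Au\le b$.*

*Proof.* Let $\Lambda=\max\{0,\max_j(\|A_j\|_1-b_j)\}$. Apply Lemma 1 to

$$P=\{(u,\tau)\in[0,1]^{\nu+1}:Au-b\le\Lambda\tau\mathbf 1\},\qquad\varphi_1=\tau,\qquad\varphi_2=1-\tau.$$

Then $G_1$ is the feasible set of the given system, placed at $\tau=0$, and $G_2=[0,1]^\nu\times\{1\}$. Take the point

$$(u,\tau,s,y,z)=\big(\tfrac12\mathbf 1,\ \tfrac12,\ 0,\ 0,\ \tfrac12(\mathbf e^1+\mathbf e^2)\big).$$

If $\bar u$ is feasible, this point is the midpoint of $(\bar u,0,0,0,\mathbf e^1)$ and $(\mathbf 1-\bar u,1,0,0,\mathbf e^2)$, both of which lie in $Q$. If $G_1$ is empty, then (2) forces $\tau=1$ on $Q_{\{1,2\}}\cap\{s=0\}$, so the point is not in $Q$. ∎

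A repair of $R$ that kept its $O(dn)$ separation time on all neurons would therefore decide feasibility of linear programs over a box in linear time.

## 5 Lower bounds for non-extended formulations

**Theorem 3.** *Fix $n\ge8$, and let $m=\lfloor n/2\rfloor-2$. As $d\to\infty$, there are irreducible neurons with $d$ pieces on boxes in $\mathbb R^n$*

1. *for which every hereditarily sharp non-extended formulation has size $\Omega(d^{(m-1)^2})$;*
2. *for which the ideal non-extended formulation has size $\Omega(d^{\,m(2m-1)})$.*

The two exponents are $n^2/4-O(n)$ and $n^2/2-O(n)$, matching the leading terms in Theorem 2. For $n\ge14$, the first exceeds $n$. So no system with as few inequalities as $R$ can be hereditarily sharp for all neurons. For $n\ge24$, the second exceeds the exponent in Theorem 2(2). The same neurons then have hereditarily sharp formulations that are polynomially smaller than their ideal one.

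### 5.1 Binary variables cannot hide many facets

A convex hull with many facets is not enough for part (1), because the variables $z$ might act as auxiliary variables that shorten its description. We show that, in general position, they save little.

Say that $P_1,\dots,P_N\subseteq\mathbb R^\nu$ are in *general position* if $\sum_k\dim P_k^\alpha\le\nu-1$ for every $\alpha\ne0$.

**Lemma 3.** *Let $P_1,\dots,P_N\subseteq\mathbb R^\nu$ be full-dimensional polytopes in general position, with at most $q$ facets each, and let $C=\operatorname{Conv}(\bigcup_kP_k)$. Let $Q'$ be a polyhedron in variables $(u,\omega)$, described by $S$ inequalities and any number of equations. Suppose that $\operatorname{Proj}_u(Q')=C$, and that for each $k$ there is $\omega^k$ with $P_k\times\{\omega^k\}\subseteq Q'$. Then $C$ has at most $S\cdot2^N(q+1)^{\nu-1}$ facets.*

*Proof.* Write the inequalities as $\alpha^i\cdot u+\beta^i\cdot\omega\le\gamma^i$. The equations do not involve $u$, since they hold on $P_1\times\{\omega^1\}$.

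Let $\Phi$ be a facet of $C$. By LP duality, its defining inequality is a nonnegative combination of the inequalities of $Q'$, plus a combination of the equations. Some inequality $i$ has a positive multiplier and $\alpha^i\ne0$. Assign $\Phi$ to this $i$.

For $u\in\Phi\cap P_k$, complementary slackness shows that inequality $i$ is tight at $(u,\omega^k)$. It is also valid on all of $P_k\times\{\omega^k\}$, so $u\in P_k^{\alpha^i}$. Hence $\Phi\cap P_k$ is a face, possibly empty, of $P_k^{\alpha^i}$. These $N$ faces determine $\Phi$, which is the convex hull of their union.

A $j$-polytope with at most $q$ facets has at most $1+\sum_{c\le j}\binom qc\le2(q+1)^j$ faces, counting the empty one. So the number of facets assigned to $i$ is at most

$$\prod_k2(q+1)^{\dim P_k^{\alpha^i}}\le2^N(q+1)^{\nu-1}.\qquad∎$$

### 5.2 Proof of Theorem 3

We use the following fact. If $K$ is a *full-dimensional* polytope, then every polytope sufficiently close to $K$ in Hausdorff distance has at least as many facets as $K$. To see this, take polars about an interior point of $K$, and note that the number of vertices cannot increase in a limit.

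Put $\nu=2m$, so that $n\ge\nu+4$. Take $q=\Theta(d)$ small enough for Lemma 2 to apply with $N\le\nu$. Let $\Pi\subseteq\mathbb R^\nu$ be a full-dimensional polytope with at most $q$ facets, and $\pi$ a linear map, such that $\Gamma=\pi(\Pi)$ is a polygon with $L=\Omega(q^m)$ edges. Translate so that $0$ is interior to $\Gamma$.

In both parts we position copies of $\Gamma$, and then thicken each into an invertible linear image of $\Pi$. The thickening reduces each copy to at most $q$ facets, while their convex hull or sum keeps its many facets.

**Part (1).** Write $\mathbb R^\nu=(\mathbb R^2)^m$. Let $T_k^0$ be $\pi$ followed by inclusion into the $k$-th factor. The polytope $\operatorname{Conv}(\bigcup_{k\in[m]}T_k^0\Pi)$ is full-dimensional. Its polar is the product of $m$ copies of the polar of $\Gamma$, so it has $L^m$ facets.

Consider faces $E_1,\dots,E_m$ of $\Pi$ with $\sum_k\dim E_k\ge\nu$. Impose on linear maps $(T_1,\dots,T_m)$ the condition that the direction spaces of the sets $T_kE_k$ span $\mathbb R^\nu$. This condition is Zariski open. It is also satisfiable, since each direction space can be sent to any subspace of its dimension.

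We can therefore choose invertible maps $T_k$, arbitrarily close to $T_k^0$, that meet all of these finitely many conditions. Put $P_k=T_k\Pi$. These polytopes are in general position, because $\alpha$ is orthogonal to the direction space of every $P_k^\alpha$. For a close enough choice, their convex hull $C$ has at least $L^m$ facets.

Apply Lemma 2 with $N=m$, and let $Q$ be a hereditarily sharp non-extended formulation of the resulting neuron. By (2), the polyhedron $Q'=Q_{[m]}\cap\{s=0\}$ projects onto $C$. It contains $P_k\times\{\omega^k\}$, where $\omega=(\tau,s,y,z)$ and $\omega^k=((k,k^2),0,0,\mathbf e^k)$. Lemma 3 gives

$$\operatorname{size}(Q)\ \ge\ \frac{L^m}{2^m(q+1)^{2m-1}}\ =\ \Omega\big(d^{(m-1)^2}\big).$$

**Part (2).** Put $N=\nu-1$, and index the coordinates of $\mathbb R^\nu$ by $0,\dots,N$. For $k\in[N]$, let $T_k^0$ be $\pi$ followed by inclusion into the coordinates $(0,k)$. After a reflection if necessary, at least $(L-2)/2$ edges of $\Gamma$ have outer normals of the form $(1,\beta)$.

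Choose one such edge for each $k$, with normal $(1,\beta_k)$. In $T_k^0\Pi$, the vector $(1,\beta_1,\dots,\beta_N)$ exposes an edge with direction $\mathbf e^k-\beta_k\mathbf e^0$. These $N$ directions are independent, so the vector exposes a facet of the full-dimensional polytope $\sum_kT_k^0\Pi$. Different choices give different facets.

For invertible $T_k$ close to $T_k^0$, the sum of the polytopes $P_k=T_k\Pi$ thus has at least $((L-2)/2)^N$ facets.

Apply Lemma 2. Intersect the Cayley embedding of the neuron with $s=0$ and $z=\frac1N\sum_{k\in[N]}\mathbf e^k$. The section is $\frac1N\sum_{k\in[N]}(F_k\cap\{s=0\})$, an affine copy of $\sum_kP_k$. Taking a section adds no inequalities, so the Cayley embedding needs $\Omega(d^{\,m(2m-1)})$ of them. ∎

## 6 Lower bounds for extended formulations

With auxiliary variables $\tilde x^k\in z_k\cdot D$, the sharp formulation $R$ has size $O(nd)$. The ideal multiple choice formulation [4, Proposition 2] requires $\tilde x^k\in z_k\cdot D_{|k}$ instead. This adds $d(d-1)$ comparisons between pieces, for a total size of $O(d^2+nd)$. Hereditary sharpness alone already forces the quadratic term.

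**Theorem 4.** *For every $\varepsilon\in(0,1]$ there is $c>0$ such that the following holds for all large $d$ and all $n\ge d^\varepsilon$. Some irreducible neuron with $d$ pieces on a box in $\mathbb R^n$ has no hereditarily sharp formulation of size less than $cd^2$, whatever the number of auxiliary continuous variables.*

**Lemma 4.** *For every $\delta>0$ there is $t$ such that, for all large $N$, there are $r\le N^\delta$ and vectors $a^1,\dots,a^N\in\mathbb Z^r$ and $p^1,\dots,p^N\in\{0,1\}^r$ satisfying:*

1. *$a^i\cdot p^j\ge0$ and $a^i\cdot p^i>0$ for all $i,j$;*
2. *if $I\subseteq[N]$ and $a^i\cdot p^j>0$ for all $i,j\in I$, then $|I|<t$.*

*Proof.* Let $\mathcal D$ be the set of the $3^\mu$ pairs $(A,B)$ of disjoint subsets of $[\mu]$. Identify sets with incidence vectors, and put

$$a(A,B)=(1,-A)\otimes(1,-A),\qquad p(A,B)=(1,B)\otimes(1,B).$$

Then $a(A,B)\cdot p(A',B')=(1-|A\cap B'|)^2$. Call a subset of $\mathcal D$ *compatible* if all these products are positive on it. By [11], a compatible set has at most $2^\mu$ members.

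Let $\kappa$ be the least integer with $\rho:=(2/3)^{\mu\kappa}\le N^{-2}$. Sample $N$ elements of $\mathcal D^\kappa$ uniformly and independently. Let $a^i$ and $p^i$ be the tensor products of the vectors attached to the $\kappa$ entries of sample $i$. Property 1 holds, and

$$r=(\mu+1)^{2\kappa}\le(\mu+1)^2\,N^{4\ln(\mu+1)/(\mu\ln1.5)}.$$

Fix $\mu$, depending only on $\delta$, so that this is at most $N^\delta$ for large $N$.

The samples indexed by a set $I$ as in property 2 lie in a product of $\kappa$ compatible sets. There are at most $2^{3^\mu\kappa}$ such products, and each has probability at most $\rho$. With $t=4\cdot3^\mu$, the probability that one of them receives $t$ samples is at most

$$2^{3^\mu\kappa}(N\rho)^t\le2^{3^\mu\kappa}\rho^{t/2}\le(8/9)^{3^\mu\kappa}<1.\qquad∎$$

*Proof of Theorem 4.* Apply Lemma 4 with $N=\lfloor d/4\rfloor$ and $\delta=\varepsilon/3$. Use variables $u=(\xi,p,Y)\in[0,1]^r\times[0,1]^r\times[0,1]^{r\times r}$. Define $P$ by $a^i\cdot\xi\ge0$ for $i\in[N]$, together with the McCormick inequalities [13]

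$$Y_{gh}\le\xi_g,\qquad Y_{gh}\le p_h,\qquad Y_{gh}\ge\xi_g+p_h-1\qquad\forall g,h\in[r].$$

Let $\varphi_k(u)=\|p-p^k\|_1$, which is affine on the box. Since $p^k$ is binary,

$$G_k=\big\{(\xi,\ p^k,\ \xi(p^k)^\top):\ \xi\in[0,1]^r,\ a^i\cdot\xi\ge0\ \ \forall i\big\}.$$

Lemma 1 requires $3N+3r^2+1\le d$ and $r^2+2r+2\le n$. Both hold for large $d$.

Let $Q$ be a hereditarily sharp formulation of the resulting neuron, and put $Q'=Q_{[N]}\cap\{s=0\}$. For $i,k\in[N]$, consider the linear function $\theta_{ik}(u)=(a^i)^\top Ya^k$. On $G_\ell$ it equals $(a^i\cdot\xi)(a^k\cdot p^\ell)$, which is nonnegative and vanishes at $\xi=0$. By (2), its minimum over $Q'$ is zero. LP duality then gives multipliers $\lambda^{ik}_e\ge0$ such that

$$\theta_{ik}=\sum_e\lambda_e^{ik}\,\operatorname{slack}_e\quad\text{on }Q',$$

where $e$ ranges over the inequalities of $Q$.

For $j,\ell\in[N]$, the point $(p^j,p^\ell,p^j(p^\ell)^\top)$ lies in $G_\ell$. Let $\omega^{j\ell}\in Q'$ be a lift of it. Then

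$$\theta_{ik}(\omega^{j\ell})=(a^i\cdot p^j)(a^k\cdot p^\ell).$$

This is positive for $(j,\ell)=(i,k)$. So some inequality $e(i,k)$ has a positive multiplier in $\lambda^{ik}$ and positive slack at $\omega^{ik}$.

If $e(i,k)=e(j,\ell)$, then $\theta_{ik}(\omega^{j\ell})>0$, and hence $a^i\cdot p^j>0$ and $a^k\cdot p^\ell>0$. By property 2, the pairs assigned to one inequality have fewer than $t$ distinct first entries and fewer than $t$ distinct second entries. Thus $Q$ has at least $N^2/t^2=\Omega(d^2)$ inequalities. ∎

## 7 Conclusion

For the maximum of $d$ affine functions with one binary variable per piece, hereditary sharpness is much more expensive than sharpness in the worst case. In the original space and in fixed dimension, it halves the leading term of the size exponent of the ideal formulation. With auxiliary variables and $d^\varepsilon\le n\le d$, it saves at most a constant factor over the ideal formulation.

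Three questions remain open.

- What are the exact exponents? Theorems 2 and 3 leave a gap of $O(n)$.
- Can other encodings, such as logarithmic ones, lower the price? Our lower bounds use the ability to isolate any chosen set of pieces by fixing variables.
- Is the quadratic bound for extended formulations still valid when $n$ is polylogarithmic in $d$?
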